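# A Complexity Dichotomy for Marginal Bounds on Random QUBO Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest expected optimal value of a quadratic unconstrained binary optimization (QUBO) problem over all joint distributions of the objective coefficients with given marginals. Natarajan, Shi and Toh showed that this bound is tractable when the deterministic problem is, in particular when the off-diagonal coefficients are nonnegative. We replace this sufficient condition by an exact one. Fix any two families of integrable laws, one for the diagonal and one for the off-diagonal entries, and let each entry be rescaled by a nonnegative factor. If four sign probabilities of the families satisfy two explicit inequalities, the bound is a one-dimensional integral whose integrand is computed by a minimum cut. For finitely supported marginals it is then computable in strongly polynomial time, even for some families under which every QUBO instance is a possible realization. Otherwise, the bound has no polynomial time approximation scheme unless P = NP. We also prove a dichotomy for problems with precedence constraints. In both settings, the integral approximates the bound within a factor $B$ whenever each off-diagonal entry is nonnegative with probability at least $B$.

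**Key words.** binary quadratic program, marginal distributions, minimum cut, complexity dichotomy

**AMS subject classifications.** 90C09, 90C15, 68Q17

## 1. Introduction

For a feasible set $\mathcal X\subseteq\{0,1\}^n$ and coefficients $Q=(Q_{ij})_{i\le j}$, define the binary quadratic program (BQP)

$$\beta(Q)=\max\Big\{\sum_{e}Q_ex_e \;\Big|\; x\in\mathcal X\Big\}. \tag{1}$$

Here $e$ ranges over the pairs $ij$ with $i\le j$, and $x_{ij}=x_ix_j$. The QUBO problem is the case $\mathcal X=\{0,1\}^n$. Suppose that the coefficients are random and that only their marginal laws are known. If $\Theta$ is the set of joint distributions with these marginals, the best possible upper bound on the expected optimal value is

$$\phi=\sup_{\theta\in\Theta}\mathbb E_\theta\,\beta(\tilde Q). \tag{2}$$

Natarajan, Shi and Toh [8, Theorem 2] proved that

$$\phi=\inf_R\Big[\beta(R)+\sum_e\mathbb E(\tilde Q_e-R_e)^+\Big]. \tag{3}$$

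They deduced that $\phi$ is computable in polynomial time if $\beta$ is and the marginals can be evaluated efficiently [8, Theorem 5]. For QUBO, this covers off-diagonal entries that are almost surely nonnegative [8, Corollary 6].

Once these entries can be negative, the inner problem in (3) is NP-hard, but $\phi$ need not be. For example, let each $\tilde Q_e$ be a given nonnegative number times a random sign. Let the sign be positive with probability $1/2$ off the diagonal and with probability $p\in(0,1)$ on it. For every $p$, each rational QUBO instance occurs as a realization. Our results show that $\phi$ is computable in polynomial time for rational $p\le1/\sqrt2$, and is NP-hard to approximate within some constant factor for each $p>1/\sqrt2$. We locate this boundary for all families of marginals.

### 1.1. Literature review

Formula (3) goes back to Meilijson and Nadas [7] for linear objectives. Bertsimas, Natarajan and Teo [3] showed that bounds of this type inherit polynomial time solvability from the deterministic problem. Primal formulations were developed by Natarajan, Song and Teo [9] and by Chen, Ma, Natarajan, Simchi-Levi and Yan [6]. The latter paper proves NP-hardness for general polytopes and gives two sufficient conditions on the polytope for tractability, one of them based on sublattices.

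Problem (2) is also a multimarginal optimal transport problem. Altschuler and Boix-Adserà [1, 2] proved that such a problem is polynomially equivalent to an associated deterministic problem when the marginals range over all distributions on given finite supports. Their reduction varies the probabilities, so it cannot separate the two regimes in the example above. The hardness results for correlation polytopes of Pitowsky [14] and Caprara et al. [5] likewise take the moments as input. Dichotomies for deterministic objectives are known in great generality (see Thapper and Živný [16]). We know of no earlier classification of (2) in terms of the marginal laws.

Several of our tools are classical. With nonnegative off-diagonal entries, (1) is a minimum cut problem, even under precedence constraints (Picard and Ratliff [13], Picard [12]), and its solutions are monotone in the coefficients (Topkis [17]). In that case our integral formula expresses the known extremality of comonotone variables for supermodular functions (Tchen [15]; compare [6]). Our reductions use the integer inequality $s(s-1)\ge0$, which underlies the valid inequalities of Padberg [10] and of Boros and Hammer [4].

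## 2. Main problem

Let $\mathcal D$ and $\mathcal O$ be nonempty, possibly infinite, families of integrable laws on $\mathbb R$. In an *instance over* $(\mathcal D,\mathcal O)$, each $\tilde Q_e$ is distributed as $\omega_e\xi_e$, where $\omega_e\ge0$ is rational. The law of $\xi_e$ belongs to $\mathcal D$ if $e$ is diagonal and to $\mathcal O$ otherwise. In a *QUBO instance*, $\mathcal X=\{0,1\}^n$. In a *precedence instance*, $\mathcal X$ is defined by a list, possibly empty, of constraints $x_i\le x_j$.

The families enter our classification through four numbers:

$$A=\sup_{\mathcal O}\Pr(\xi>0),\quad B=\inf_{\mathcal O}\Pr(\xi\ge0),\quad V=\sup_{\mathcal D}\Pr(\xi>0),\quad U=\inf_{\mathcal D}\Pr(\xi\ge0).$$

Put $v=\max(A,V)$ and $u=\min(v,\max(A,U))$, so that $A\le u\le v$. The criterion is

$$v^2\le B\qquad\text{and}\qquad A\le uv+\sqrt{\big(\min(u,B)-u^2\big)\big(B-v^2\big)}. \tag{4}$$

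For $t\in(0,1)$, let $q_e(t)=\inf\{r:\Pr(\tilde Q_e>r)\le t\}$ be the upper quantile of $\tilde Q_e$. Define

$$\phi_+=\int_0^1\beta(R(t))\,dt,\qquad R_{ii}(t)=q_{ii}(t),\qquad R_{ij}(t)=q_{ij}(t)^+\quad(i<j). \tag{5}$$

### 2.1. Motivation

Formula (3) minimizes a function that is itself NP-hard to evaluate. Formula (5) has no outer minimization, and each value of its integrand takes one minimum cut. We therefore ask when (5) can replace (3), and whether any other efficient method exists when it cannot. Our contributions are as follows.

(a) If (4) holds, then $\phi=\phi_+$ for every QUBO instance, and we construct an extremal distribution (Theorem 4). The nonnegative case of [8] is the special case $B=1$. For precedence instances, the identity holds if $v\le B$.

(b) For all remaining families, $\phi$ is NP-hard to approximate within some constant factor that depends on the families (Theorem 8). Thus neither tractable class can be enlarged unless P = NP.

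(c) For all families, $B\phi_+\le\phi\le\phi_+$ on precedence instances, including QUBO instances (Theorem 10). Unlike the guarantee in [8, Theorem 9], this requires no approximation algorithm for the deterministic problem.

## 3. Reformulation of the bound $\phi$

Write $a_e=\Pr(\tilde Q_e>0)$ and $b_e=\Pr(\tilde Q_e\ge0)$, and let

$$G_e(y)=\int_0^yq_e(t)\,dt,\qquad G_e^+(y)=\int_0^yq_e(t)^+\,dt .$$

The function $q_e$ is nonincreasing. It is positive on $(0,a_e)$, zero on $(a_e,b_e)$ and negative on $(b_e,1)$. Hence $G_e$ is continuous and concave, has supergradient $q_e(y)$ at $y\in(0,1)$, and is maximized exactly on $[a_e,b_e]$.

We begin with the known primal form of (3), and include its proof because it produces the extremal distribution.

**Lemma 1** (see [6, 7, 9])**.** *For a distribution $\lambda$ on $\mathcal X$, let $L(\lambda)=\sum_eG_e(\mathbb E_\lambda x_e)$. Then $\phi=\max_\lambda L(\lambda)$.*

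*Proof.* Given $\theta\in\Theta$, let $x$ be the lexicographically first optimal solution and let $\lambda$ be its law. The integral of $\tilde Q_e$ over an event of probability $y$ is at most $G_e(y)$. Therefore $\mathbb E_\theta\beta(\tilde Q)=\sum_e\mathbb E[\tilde Q_ex_e]\le L(\lambda)$.

Conversely, draw $x$ from a given $\lambda$ and put $y_e=\mathbb E_\lambda x_e$. Draw $t_e$ uniformly from $(0,y_e)$ if $x_e=1$, and from $(y_e,1)$ otherwise. Each $t_e$ is uniform on $(0,1)$, so $\tilde Q_e=q_e(t_e)$ has the required law. Moreover, $\mathbb E\beta(\tilde Q)\ge\sum_e\mathbb E[\tilde Q_ex_e]=L(\lambda)$. ∎

For $p\in[0,1]^n$, define the concave function

$$H(p)=\sum_iG_{ii}(p_i)+\sum_{i<j}G^+_{ij}\big(\min(p_i,p_j)\big).$$

**Lemma 2.** *In a precedence instance, $\phi_+$ is the maximum of $H(p)$ over the vectors $p\in[0,1]^n$ that satisfy the precedence constraints. Moreover,*

$$\int_0^B\beta(R(t))\,dt\;\le\;\phi\;\le\;\phi_+ . \tag{6}$$

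*Proof.* If $p$ satisfies the constraints, the vector $x(t)$ with $x_i(t)=\mathbf 1[t<p_i]$ lies in $\mathcal X$. Hence

$$H(p)=\int_0^1\sum_eR_e(t)x_e(t)\,dt\le\phi_+ .$$

For any $\lambda$, the vector $p=\mathbb E_\lambda x$ satisfies the constraints, and $\mathbb E_\lambda x_ix_j\le\min(p_i,p_j)$. Thus $L(\lambda)\le H(p)$, which proves $\phi\le\phi_+$.

The function $h_t(x)=\sum_eR_e(t)x_e$ is supermodular on the lattice $\mathcal X$, so it has a least maximizer $x^t$. For $s<t$, the difference $h_s-h_t$ has nonnegative coefficients and is therefore nondecreasing in $x$. This and supermodularity give

$$h_t(x^t)-h_t(x^s\wedge x^t)\le h_s(x^t)-h_s(x^s\wedge x^t)\le h_s(x^s\vee x^t)-h_s(x^s)\le0 .$$

By minimality, $x^t\le x^s$. So there is a feasible $p^*$ with $x^t_i=\mathbf 1[t<p_i^*]$ for almost all $t$, and $H(p^*)=\phi_+$.

Finally, let $\lambda$ be the law of $x_i=\mathbf 1[t<\min(p^*_i,B)]$ for uniform $t$. Its off-diagonal moments lie in $[0,B]$, where $G_{ij}=G_{ij}^+$. Hence $L(\lambda)=\int_0^B\beta(R(t))\,dt$. ∎

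### 3.1. Polynomially solvable families

The vector $p^*$ may have coordinates above $B$. To attain $\phi_+$, we need variables with these large means whose pairwise products still have means in $[A,B]$. Condition (4) makes this possible.

**Lemma 3.** *The inequality $v\le B$ implies (4), and (4) implies $A\le B$. If (4) holds, there are step functions $f,g:(0,1)\to[0,1]$ with*

$$\int f=u,\qquad\int g=v,\qquad \int f^2,\ \int fg,\ \int g^2\in[A,B].$$

*Proof.* If $v\le B$, then $v^2\le B$, and the square root in (4) is at least $\sqrt{u(1-u)v(1-v)}\ge u(1-v)$. So (4) follows from $A\le u$. Next, the identity

$$(B-uv)^2-(B-u^2)(B-v^2)=B(u-v)^2 \tag{7}$$

shows that (4) implies $A\le B$.

Assume (4). If $u=0$, then $A=0$, and we take $f=0$ and $g=v$. Otherwise, choose $\rho$ in the nonempty interval $[\max(A,u^2),\min(u,B)]$ and put

$$f=\frac{\rho}{u}\,\mathbf 1_{(0,\,u^2/\rho)} .$$

Then $0\le f\le1$, $\int f=u$ and $\int f^2=\rho\in[A,B]$. If $uv\ge A$, the constant $g=v$ works, since $A\le uv\le v^2\le B$.

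If $uv<A$, then $u^2<A$ and $\rho$ ranges over $[A,\min(u,B)]$. Put

$$g=v+\kappa(f-u),\qquad\kappa=\frac{A-uv}{\rho-u^2}\in(0,1].$$

Then $\int g=v$ and $\int fg=A$. The smaller value of $g$ is $v-\kappa u\ge0$. Its larger value is taken on the support of $f$, so it equals $A/u\le1$. Finally,

$$\int g^2=v^2+\frac{(A-uv)^2}{\rho-u^2}.$$

At $\rho=A$ this is at least $A$, by the Cauchy–Schwarz inequality. At $\rho=\min(u,B)$ it is at most $B$, by (4). By continuity, it lies in $[A,B]$ for some $\rho$. ∎

**Theorem 4.** *The identity $\phi=\phi_+$ holds*

*(a) for every QUBO instance over $(\mathcal D,\mathcal O)$, if (4) holds;*

*(b) for every precedence instance over $(\mathcal D,\mathcal O)$, if $v\le B$.*

*Proof.* For $t>v$, all entries of $R(t)$ are nonpositive, so $\beta(R(t))=0$. Part (b) thus follows from (6).

For (a), Lemma 3 gives $a_{ij}\le A\le B\le b_{ij}$ for $i<j$. Hence

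$$G_{ij}\text{ is constant on }[A,B],\qquad G_{ij}^+(y)=G_{ij}(\min(y,A)). \tag{8}$$

Let $p$ maximize $H$. We modify $p$ in two steps without decreasing $H(p)$.

First, suppose $u>A$. Then $U\ge u>A$, so every $G_{ii}$ is nondecreasing on $[0,A]$. In this case we raise each $p_i<A$ to $A$.

Second, by (8), moving a coordinate $p_i$ within $[A,1]$ changes only the term $G_{ii}(p_i)$. The maximizers of this term on $[A,1]$ form the interval $[\max(a_{ii},A),\max(b_{ii},A)]$. Its left end is at most $v$ and its right end is at least $u$, so it meets $[u,v]$. We move each $p_i\ge A$ to a point of the intersection.

Now every $i$ is either *high*, with $p_i\in[u,v]$, or *low*, with $p_i<A$. Low indices occur only if $u=A>0$. In that case the proof of Lemma 3 gives $f=\mathbf 1_{(0,A)}$, and $\int fg\ge A$ forces $g=1$ almost everywhere on $(0,A)$.

For high $i$, let $f_i$ be a convex combination of $f$ and $g$ with integral $p_i$. For low $i$, let $f_i=\mathbf 1_{(0,p_i)}$. Define $\lambda$ by drawing $t$ uniformly from $(0,1)$ and then setting $x_i=1$ with probability $f_i(t)$, independently over $i$. Then

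$$\mathbb E_\lambda x_i=p_i,\qquad \mathbb E_\lambda x_ix_j=\int f_if_j\quad(i<j).$$

If both indices are high, the last integral is a convex combination of $\int f^2$, $\int fg$ and $\int g^2$, so it lies in $[A,B]$. Otherwise it equals $\min(p_i,p_j)<A$. By (8), $L(\lambda)=H(p)=\phi_+$. Lemmas 1 and 2 complete the proof, and the construction in Lemma 1 turns $\lambda$ into a joint distribution that attains $\phi$. ∎

**Corollary 5.** *In both cases of Theorem 4, suppose the marginals are given as finite lists of rational values and probabilities, with $M$ atoms in total. Then $\phi$ can be computed with at most $M$ minimum cuts, and hence in strongly polynomial time.*

*Proof.* The function $R(t)$ is piecewise constant with at most $M$ pieces, and its off-diagonal entries are nonnegative. On each piece, $\beta(R(t))$ is obtained from a minimum cut [13], with arcs of infinite capacity for the precedence constraints [12]. ∎

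For other marginals, Theorem 4 and Lemma 2 express $\phi$ as an explicit concave maximization problem in $n$ variables.

## 4. Hard instances of $\phi$

We reduce from the following gap problem.

**Lemma 6** (Petrank [11])**.** *There is $\varepsilon_0\in(0,1)$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.*

In Lemma 1, the effective coefficient of a monomial is the slope of $G_e$ at the mean of that monomial. Its sign therefore depends on the solution, and a deterministic reduction cannot be used directly. We encode each bit as a change of one in the sum of a large block of variables. The means then stay close to values at which the required signs are available.

### 4.1. Gadgets

A monomial with coefficient $r\ne0$ and mean $y\in(0,1)$ is *admissible* if it meets the relevant condition in Table 1. By the definitions of $A,B,U,V$, the appropriate family then contains a law whose upper quantile at $y$ is nonzero and has the sign of $r$.

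Table 1: Admissible means

| Monomial | $r>0$ | $r<0$ |
|---|---|---|
| $x_i$ | $y<V$ | $y>U$ |
| $x_ix_j$, $i\ne j$ | $y<A$ | $y>B$ |

Let $x$ and $x'$ each consist of three blocks of $m$ binary variables. Let $z$ be a further list of binary variables, possibly empty, with a given distribution. Let $J=J(z)$ be an integer-valued function with $0\le J<m$ on the support of that distribution. Define $s,s'\in\mathbb Z^3$ by

$$s_c=(\text{sum of block $c$ of }x)-J,\qquad s'_c=(\text{sum of block $c$ of }x')-J .$$

The *test distribution* draws $z$ and, independently, a uniformly random ordered pair of distinct standard unit vectors. It then fills the six blocks independently and uniformly, subject to $(s,s')$ being this pair.

A *gadget* consists of these data and a multilinear quadratic polynomial $\Pi(z,x,x')$, with rational coefficients and symmetric in $x$ and $x'$, such that:

(G1) $\Pi\ge0$ everywhere, and $\Pi\ge1$ unless $s$ and $s'$ are distinct standard unit vectors.

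(G2) $\Pi=0$ almost surely under the test distribution.

(G3) Every nonconstant monomial of $-\Pi$ is admissible at its mean under the test distribution.

**Lemma 7.** *If (4) fails, a gadget exists.*

*Proof.* Define

$$\Psi=\sum_{c=1}^3\Big[s_c(s_c-1)+s'_c(s'_c-1)+(s_c+s'_c)(s_c+s'_c-1)\Big]+\Big(\sum_cs_c-1\Big)^2+\Big(\sum_cs'_c-1\Big)^2 .$$

Every term is a nonnegative integer, and all terms vanish exactly when $s$ and $s'$ are distinct standard unit vectors. So $\Psi$ satisfies (G1) and (G2).

Suppose $J=d+kT$, where $T$ is the sum of the variables in $z$, and $d\ge1$ and $k\ge0$ are integers. Each term of $\Psi$ has the form $(Y-\nu J-\delta)(Y-\nu J-\delta')$, where $Y$ is the sum of $\nu\ge1$ distinct blocks and $\delta,\delta'\in\{0,1\}$. Its negative is

$$-Y^2+(2\nu J+\delta+\delta')Y-(\nu J+\delta)(\nu J+\delta').$$

After replacing squares of binary variables by the variables themselves, the coefficients of $-\Psi$ are therefore:

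- positive on single block variables;
- nonpositive on products of two block variables;
- nonnegative on products of a block variable and a variable of $z$;
- nonpositive on monomials in $z$ alone.

Under the test distribution, each block contains $J$ or $J+1$ ones. Given $z$, a block variable thus has mean $J/m+O(1/m)$, and a product of two distinct block variables has mean $(J/m)^2+O(1/m)$. We consider three cases, and in each we take $m$ to be a sufficiently large constant.

*Case 1: $A\le B<v^2$.* Here $v>A$, so $v=V$. Choose $\gamma\in(\sqrt B,V)$. Take $z$ empty, $J=\lfloor\gamma m\rfloor$ and $\Pi=\Psi$. As $m\to\infty$, the means of single variables tend to $\gamma<V$, and those of products tend to $\gamma^2>B$. This gives (G3).

*Case 2: $A\le B$ and $v^2\le B$, but the second inequality in (4) fails.* Then $B\ge A>0$, and $v>B$ by Lemma 3. It follows that $v=V<1$. If $u=v$, the right side of the second inequality would equal $B$. Hence $u<v$, and so $u=\max(A,U)>0$.

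Choose rationals $u',v',\rho,\eta$ with $u<u'<v'<v$ and $\eta>B$, such that

$$\rho=u'\ \text{ if }u<B,\qquad B<\rho<u'\ \text{ if }u\ge B .$$

The numbers $\sigma=\sqrt{\rho-u'^2}$ and $\tau=\sqrt{\eta-v'^2}$ are positive. We take $(u',v',\rho,\eta)$ so close to $(u,v,\min(u,B),B)$ that

$$u'v'+\sigma\tau<A\qquad\text{and}\qquad v'^2\rho>u'^2\eta. \tag{9}$$

This is possible because both inequalities are strict in the limit. The first is the hypothesis of this case. The second becomes $v^2\min(u,B)>u^2B$, which follows from $v>u$ and $v>B$.

Let $\Omega$ be an event of probability $u'^2/\rho\in(0,1)$, and define

$$f=\frac{\rho}{u'}\mathbf 1_\Omega,\qquad g=v'+\frac\tau\sigma(f-u').$$

Then $\mathbb Ef^2=\rho$, and

$$\mathbb Ef=u'>U,\qquad\mathbb Eg=v'<V,\qquad\mathbb Eg^2=\eta>B,\qquad\mathbb Efg=u'v'+\sigma\tau<A. \tag{10}$$

Let $g_0<g_1$ be the values of $g$ off and on $\Omega$. The second inequality in (9) is equivalent to $g_0>0$. Also $g_1=\mathbb E[fg]/u'<A/u'<1$.

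Write $\rho/u'=h/\ell$ with positive integers $h\le\ell$, and let $z$ have $\ell$ variables. Off $\Omega$ they are all zero. On $\Omega$, exactly $h$ of them, chosen uniformly at random, equal one. Each has mean $u'$. If $\rho=u'$, take $h=\ell=1$, so that no product of two variables of $z$ occurs. Otherwise $\rho>B$, and we take $\ell$ so large that the mean of such a product, which tends to $\rho$, exceeds $B$.

Put $\Pi=\Psi$ with

$$J=\lfloor g_0m\rfloor+\lfloor(g_1-g_0)m/h\rfloor\,T .$$

As $m\to\infty$, we have $J/m\to g$, while $T/\ell=f$. So the mean of a block variable tends to $\mathbb Eg$, and that of a product of two block variables tends to $\mathbb Eg^2$. The mean of a block variable times a variable of $z$ tends to $\mathbb Efg$. These limits lie in $(0,1)$, and (10) gives (G3).

*Case 3: $A>B$.* The family $\mathcal D$ may contain only the point mass at zero, so we must avoid linear monomials. Choose $\gamma>0$ with $B<\gamma^2<A$, and let $J=d=\lfloor\gamma m\rfloor$. Let $z$ consist of two groups of $m$ variables, with sums $T_1$ and $T_2$. In the test distribution the groups are independent, and each is uniform subject to having sum $d$. The polynomial

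$$\Lambda=T_1(T_1-1)+T_2(T_2-1)-(2-1/d)T_1T_2+d$$

has no linear monomials in its multilinear form. With $\Delta_i=T_i-d$,

$$\Lambda=\Delta_1^2+\Delta_2^2-(2-1/d)\Delta_1\Delta_2\ge\frac{\Delta_1^2+\Delta_2^2}{2d}.$$

Thus $\Lambda$ vanishes when $T_1=T_2=d$ and is positive elsewhere.

Split the multilinear form of $\Psi$ by degree as $\Psi_0+\Psi_1+\Psi_2$, and set

$$\Pi=\Psi_0+\frac{T_1}{d}\Psi_1+\Psi_2+K\Lambda .$$

If $T_1=T_2=d$, then $\Pi=\Psi$. For a large enough integer $K$, chosen after $m$, we have $\Pi\ge1$ at all other points. This gives (G1) and (G2). Every nonconstant monomial of $\Pi$ is a product of two distinct variables, and its mean tends to $\gamma^2\in(B,A)$. It is admissible with either sign, so (G3) holds. ∎

### 4.2. The dichotomy

**Theorem 8.** *There is $\varepsilon>0$, depending only on $(\mathcal D,\mathcal O)$, such that approximating $\phi$ within a factor $1-\varepsilon$ is NP-hard*

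*(a) for QUBO instances over $(\mathcal D,\mathcal O)$, if (4) fails;*

*(b) for precedence instances over $(\mathcal D,\mathcal O)$, if $v>B$.*

*The hard instances use a fixed finite set of laws from the two families.*

*Proof.* (a) Fix a gadget. For each nonconstant monomial $e$ of $-\Pi$, let $r_e$ be its coefficient and $y_e$ its test mean. By (G3), the appropriate family contains a law whose upper quantile function $\hat q_e$ satisfies

$$\omega_e:=r_e/\hat q_e(y_e)>0 .$$

Choose these laws symmetrically in $x$ and $x'$. Put $\hat G_e(y)=\int_0^y\hat q_e$ and $C=\sum_e\omega_e\hat G_e(y_e)$. By concavity,

$$\omega_e\hat G_e(y)\le\omega_e\hat G_e(y_e)+r_e(y-y_e)\qquad(0\le y\le1). \tag{11}$$

Summing over $e$ and using (G2), we obtain, for every distribution $\lambda$ of $(z,x,x')$,

$$\sum_e\omega_e\hat G_e(\mathbb E_\lambda x_e)\le C-\mathbb E_\lambda\Pi, \tag{12}$$

where $x_e$ denotes the value of monomial $e$. For the test distribution, the left side equals $C$.

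Given a graph with edge set $E$, take one shared copy of $z$ and a copy $x^w$ of $x$ for each vertex $w$. For each edge $ww'$, place the monomials of $\Pi$ on $(z,x^w,x^{w'})$, with the chosen laws and the scales $\omega_e$. A monomial arising from several edges has the same law each time, and we add its scales. All other entries have scale zero. For this instance, $L(\lambda)$ is the sum over the edges of the left side of (12). Hence

$$L(\lambda)\le C|E|-\mathbb E_\lambda\sum_{ww'\in E}\Pi(z,x^w,x^{w'}). \tag{13}$$

Suppose the graph has a proper 3-coloring. Permute its colors uniformly at random and draw $z$ independently. Fill the blocks independently and uniformly, so that the vector $s$ of each vertex is the unit vector of its color. Every edge then sees the test distribution, so $\phi=C|E|$.

Suppose instead that every coloring has at least $\varepsilon_0|E|$ monochromatic edges. Given any assignment to the variables, color $w$ with $c$ if its vector $s$ is the $c$th unit vector, and arbitrarily if it is not a standard unit vector. By (G1), $\Pi\ge1$ on each monochromatic edge and $\Pi\ge0$ on the others. Thus (13) gives $0\le\phi\le(C-\varepsilon_0)|E|$.

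Finally, replace the finitely many constants $\omega_e$ by nearby positive rationals. The functions $\hat G_e$ are bounded, so we can ensure that $\phi$ changes by at most $\varepsilon_0|E|/4$ for every graph. A constant relative gap remains, and Lemma 6 proves (a).

(b) By (a), we may assume that (4) holds. Then $A\le B<v\le\sqrt B$, so $v=V<1$. Choose $\pi\in(B,V)$ and $\gamma\in(0,1)$ with $\pi+(1-\pi)\gamma<V$. Let $z$ be a single variable, and impose $z\le x_i$ for every block variable $x_i$. Take $J=\lfloor\gamma m\rfloor$ and

$$\Pi=\Psi-Kz,$$

where $K\ge1$ is the value of $\Psi$ when all block variables equal one. On feasible points, $\Pi=\Psi$ if $z=0$ and $\Pi=0$ if $z=1$.

Modify the test distribution as follows. With probability $\pi$, all variables equal one. Otherwise $z=0$ and the blocks are filled as before. Then (G2) holds. The variable $z$ has mean $\pi<V$. The means of block variables tend to $\pi+(1-\pi)\gamma<V$, and those of their products tend to $\pi+(1-\pi)\gamma^2>B$. So (G3) holds for large $m$.

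Build the instance as in (a). A 3-colorable graph again gives $\phi=C|E|$. In the other case of Lemma 6, consider any $\lambda$ and let $t=\Pr_\lambda(z=1)$. The expectation in (13) is at least $(1-t)\varepsilon_0|E|$. Moreover, $\hat G_z$ is nonincreasing on $[V,1]$, so (11) for the monomial $z$ has slack at least $K(t-V)^+$ at $y=t$. Therefore

$$L(\lambda)\le\big(C-(1-t)\varepsilon_0-K(t-V)^+\big)|E|\le\big(C-(1-V)\varepsilon_0\big)|E| .$$

Rounding the scales finely enough completes the proof. ∎

Theorems 4 and 8 together cover every pair of families. The criterion simplifies when no law has an atom at zero, as for continuous marginals.

**Corollary 9.** *Suppose no law in $\mathcal D\cup\mathcal O$ has an atom at zero. Then (4) holds if and only if all laws in $\mathcal O$ have the same probability $p$ of being positive and one of the following holds:*

*(i) every law in $\mathcal D$ is positive with probability at most $p$;*

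*(ii) all laws in $\mathcal D$ are positive with the same probability, which lies in $(p,\sqrt p\,]$.*

*Proof.* The necessary condition $A\le B$ says that the laws in $\mathcal O$ share a value $p=A=B$. If $V\le p$, then (4) holds by Lemma 3. If $V>p$, then by (7), condition (4) holds exactly when $V^2\le p$ and $u=v$. The last equality means that $U=V$. ∎

For example, take centered normal off-diagonal entries and diagonal entries that are nonnegative multiples of $N(\mu,1)$. The boundary for QUBO lies where $\Pr(N(\mu,1)>0)=1/\sqrt2$, that is, at $\mu\approx0.545$.

Corollary 9 also classifies the bound of [8, Theorem 3], in which only the mean $\mu_e$ and standard deviation $\sigma_e$ of each entry are known. That bound equals $\max_\lambda L(\lambda)$ with

$$G_e(y)=\mu_ey+\sigma_e\sqrt{y(1-y)} .$$

Indeed, the Cauchy–Schwarz inequality gives $\mathbb E[\tilde Q_ex_e]\le G_e(\mathbb Ex_e)$. Equality holds when $\tilde Q_e$ is a nondecreasing affine function of $x_e$, or when $x_e$ is constant. For a nonzero entry, this $G_e$ is the integrated quantile function of an integrable law with no atom at zero. That law is positive with probability $\frac12\big(1+\mu_e/\sqrt{\mu_e^2+\sigma_e^2}\big)$.

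## 5. Approximation guarantees for $\phi$

The integral (5) remains useful for hard families with $B>0$.

**Theorem 10.** *Every precedence instance satisfies $B\phi_+\le\phi\le\phi_+$. The factor $B$ cannot be replaced by a larger function of $B$, even for QUBO instances.*

*Proof.* The function $\beta(R(t))$ is nonincreasing, so its integral over $(0,B)$ is at least $B\phi_+$. Now apply (6).

For sharpness, take two blocks of $m$ variables, with sums $S_1$ and $S_2$, and a zero diagonal. Give each pair across the blocks the coefficient $1$. Give each pair within a block a coefficient equal to $0$ with probability $B$ and to $-1$ otherwise, so that its function $G_e$ satisfies $G_e(y)\le B-y$. Then $\phi_+=m^2$, whereas

$$\phi\le Bm(m-1)+\max\Big[S_1S_2-\tbinom{S_1}2-\tbinom{S_2}2\Big]\le Bm(m-1)+m .$$

Let $m\to\infty$. ∎

When an off-diagonal law is negative almost surely, no constant factor is possible under mild conditions unless P = NP.

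**Theorem 11.** *Suppose $\mathcal O$ contains the law of a variable $\zeta<0$ with $\mathbb E\log|\zeta|>-\infty$. Suppose also that $\mathcal D\cup\mathcal O$ contains the law of a variable $\xi$ with $\Pr(\xi>0)>0$ and $\mathbb E\xi^2<\infty$. Then, for every $\varepsilon\in(0,1/2)$, approximating $\phi$ within a factor $n^{-1/2+\varepsilon}$ is NP-hard for QUBO instances over $(\mathcal D,\mathcal O)$.*

*Proof.* Let a graph have $N$ vertices and independence number $\alpha$. Give each vertex $w$ a variable $x_w$ and a term with the law of $\xi$. This term is $x_w$ if that law is in $\mathcal D$, and is the product of $x_w$ with a new private variable otherwise. Give each edge the law of $K\zeta$, where

$$K\,|G_\zeta(N^{-2})|\ge N\,\mathbb E\xi^+$$

and $G_\zeta$ is the integrated upper quantile function of $\zeta$.

By Markov's inequality, there is $c>0$ with $\Pr(|\zeta|<\delta)\le c/\log(1/\delta)$ for $0<\delta<1$. Thus $|G_\zeta(y)|\ge(y/2)\exp(-2c/y)$, and $K$ can be taken to be an integer with $O(N^2)$ bits.

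Switch on a maximum independent set, together with its private variables, with probability $\Pr(\xi>0)$. This gives $\phi\ge\alpha\,\mathbb E\xi^+$.

For an upper bound, consider any $\lambda$. If some edge monomial has mean above $N^{-2}$, then $L(\lambda)\le0$. Otherwise the selected vertices span at most one edge in expectation, so $\sum_w\mathbb E_\lambda x_w\le\alpha+1$. Since $G_\xi(y)\le\sqrt{y\,\mathbb E\xi^2}$, we obtain

$$\alpha\,\mathbb E\xi^+\le\phi\le\sqrt{N(\alpha+1)\,\mathbb E\xi^2}.$$

For every small $\delta>0$, it is NP-hard to distinguish $\alpha\ge N^{1-\delta}$ from $\alpha\le N^\delta$ (Zuckerman [18]). As $n\le2N$, the result follows. ∎

## 6. Conclusions

For QUBO problems, with or without precedence constraints, and for families of marginals closed under nonnegative scaling, four sign probabilities decide the tractability of the tight bound. Either the bound equals the minimum cut integral (5), or it has no polynomial time approximation scheme unless P = NP. Tractability of the deterministic problem is thus sufficient but not necessary.

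Two questions remain open. The first is to find the best polynomial time approximation ratio for each hard family with $B>0$; we have only placed it between $B$ and $1-\varepsilon$. The second is to obtain similar classifications for other feasible sets and for objectives of higher degree.
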